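\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rect}{\mathcal{R}}
\newcommand{\PKS}{\mathcal{P}^{\mathrm{KS}}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}

\title{Welfare Bounds for Random Utility Models with Two Goods:\\
Universality and Hardness of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper uses the network of \citet{csz} (hereafter CSZ) to study who gains and who loses from a price change. CSZ represent the random utility model of \citet{ks} (hereafter KS) by unit flows whose paths rank the $J$ observed budgets. These rankings give the sharp bounds on the share of losers. With two goods, the network is not needed to \emph{test} the model, because $O(J^2)$ inequalities suffice \citep{hs}. We show that welfare analysis has no such shortcut.

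Throughout, there are two goods, the price change is fixed, and demand is observed on a finite collection of budgets that is dense in a fixed rectangle of prices and incomes. We make two contributions:
\begin{enumerate}
\item We prove a \textbf{\textit{universality}} theorem (Theorem~\ref{thm:universal}). Take any monotone Boolean formula of logarithmic depth and any probabilities for its inputs. On every sufficiently dense collection of budgets, there are rationalizable data whose identified set for the share of losers is exactly the set of probabilities with which the formula can be true. Polynomially many budgets suffice, and observing demand on the entire rectangle does not shrink the set.

\item We deduce that, in the worst case, sharp welfare bounds have \textbf{\textit{no nontrivial efficient approximation}}. For every $\varepsilon>0$, with preferences unrestricted, it is NP-hard to distinguish data that prove that at most a share $\varepsilon$ of consumers lose from data that are consistent with every share in $[0,1]$ (Theorem~\ref{thm:np}). On a square grid of budgets, every valid linear or semidefinite formulation of size at most $\exp(J^{c})$, where $c=c(\varepsilon)>0$, allows everyone to lose on some data that prove that at most a share $\varepsilon$ do (Theorem~\ref{thm:size}). This needs no complexity assumption.

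Hardness survives shape restrictions in a weaker form. Even if every consumer's demand is known to be $C^1$-close to one Cobb--Douglas demand, it is NP-hard to approximate the width of the identified set for mean compensating variation within any constant factor (Theorem~\ref{thm:cd}).
\end{enumerate}

The closest earlier work is \citet{hn}. They show that average surplus is not point identified with two goods, bound it by restricting income effects, and approximate the general bounds numerically. Other tractable bounds and approximations appear in \citet{cd} and \citet{mm}. In a related model, \citet{dkqs} bound the share of winners by a linear program over all rational types. Our results limit what any efficient method for the two-good problem can guarantee. Known hardness results concern testing, with the number of goods or alternatives unrestricted \citep{scd,cszmain}. They do not apply here, where testing is easy.

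All of our lower bounds are worst-case statements. The polynomials have high degree, and the hard demand distributions are mixtures of at most two narrow uniform distributions. Theorems~\ref{thm:universal}--\ref{thm:size} use consumers with large income effects of both signs. Theorem~\ref{thm:cd} does not, but its intervals are polynomially short.

Section~\ref{section:setup} reviews the setup. Section~\ref{section:u} states the universality theorem, and Section~\ref{section:h} states the hardness results. The proofs are collected in Section~\ref{section:proofs}.

\section{Review of the Setup in KS and CSZ}\label{section:setup}

\subsection{Budgets, Patches and Populations}

Every budget $\{y\in\R^2_+:p^\top y=1\}$ with strictly positive prices can be written uniquely as
\[
\{y\in\R_+^2:\ ry_1+y_2/r=m\},\qquad r,m>0.
\]
We identify the budget with the point $(r,m)$. The price change takes
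\[
\B_{\old}=(1,2)\qquad\text{to}\qquad \B_{\new}=(2,2).
\]
Thus, one price doubles, the other halves, and income stays at $2$. Let $\Rect=[1,2]\times[3/2,5/2]$. Distances between budgets are measured in the maximum norm.

\begin{definition}[Dense collection]
A collection $\B=\{\B_1,\ldots,\B_J\}\subset\Rect$ of distinct budgets is \emph{$\delta$-dense} if it contains $\B_{\old}$ and $\B_{\new}$ and every point of $\Rect$ is within $\delta$ of one of its members. A \emph{square grid} is a collection $\Rect\cap\nu^{-1}\mathbb{Z}^2$ with $\nu$ a positive even integer. It is $\nu^{-1}$-dense and has $J=(\nu+1)^2$ members.
\end{definition}

The other budget lines cut $\B_j$ into intervals $x_{1|j},\ldots,x_{I_j|j}$, called \emph{patches}. As in CSZ, intersection points are left out. The data are a vector $\rho=(\rho_{i|j})$ that lists a probability distribution over the patches of each budget.

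A \emph{consumer} has a continuous, strictly increasing utility function $U$ on $\R^2_+$ and chooses a maximizer $Y_j$ from each $\B_j$. A \emph{population} is a random consumer. It \emph{rationalizes} $\rho$ if $\Pr(Y_j\in x_{i|j})=\rho_{i|j}$ for all $i$ and $j$. The rationalizable vectors form the polytope $\PKS$. We call a consumer \emph{regular} if $U$ is quasiconcave and her demand is single-valued, strictly positive and continuously differentiable on $\Rect$.

\subsection{Flows and Welfare Bounds}

A consumer \emph{loses} if $U(Y_{\old})>U(Y_{\new})$. Her \emph{compensating variation} is
\[
\CV=\min\{2y_1+y_2/2:\ U(y)\ge U(Y_{\old})\}-2.
\]
She loses exactly when $\CV>0$, and she strictly gains when $\CV<0$.

\begin{definition}[Identified set]
For $\rho\in\PKS$, let $\Theta(\rho)$ be the set of shares of losers among the populations that rationalize $\rho$.
\end{definition}

The nodes of the CSZ digraph $\mathcal{G}$ are subsets $S\subseteq\B$. For $\B_j\notin S$, there is an arc from $S$ to $S\cup\{\B_j\}$ with label $x_{i|j}$ whenever this patch is strictly above all budgets outside $S\cup\{\B_j\}$. Only nodes reachable from $\varnothing$ are kept. A path from $\varnothing$ to $\B$ lists the budgets from best to worst and picks a patch on each.

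Let $\mathcal{F}_{\mathcal{G}}$ be the set of unit flows from $\varnothing$ to $\B$, and let $L_{\mathcal{G}}f$ record the total flow on each label. Theorem~2 of CSZ states that $\PKS=L_{\mathcal{G}}\mathcal{F}_{\mathcal{G}}$. Write $\theta_f$ for the total flow on arcs that add $\B_{\old}$ to a node not containing $\B_{\new}$. Then
\begin{equation}\label{eq:flow}
\Theta(\rho)=\{\theta_f:\ f\in\mathcal{F}_{\mathcal{G}},\ L_{\mathcal{G}}f=\rho\},
\end{equation}
as we verify in Lemma~\ref{lem:flow}. Hence $\Theta(\rho)$ is a closed interval, and two linear programs on the network give its endpoints.

\section{Monotone Formulas and a Universality Theorem}\label{section:u}

\subsection{Preliminary Discussion}

With two goods, rationalizable data can always be generated by consumers who keep the same quantile of demand on every budget \citep{hs,hn}. A test needs only this one population. Welfare bounds must account for all the others. We use three observations to control them.

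First, the data can force a consumer to carry a bit from one budget to another. Suppose that two budget lines cross and that, on each, a share $q$ of consumers buys more of good~1 than at the crossing. By the weak axiom, anyone who does so when good~1 is relatively expensive also does so when it is relatively cheap. Since the shares are equal, the two groups coincide. Repeating this argument carries the bit across a connected region of budgets, which we call a \emph{wire}. Each wire will reveal the mean of its own bit and nothing about how different bits are correlated.

Second, consider the income $m(r)$ that keeps a consumer as well off as on $\B_{\old}$ while $r$ moves from $1$ to $2$. Its derivative is determined by her demand. When the curve $m(r)$ crosses a wire, it therefore shifts by an amount that depends on her bit. Wires must be disjoint, but parallel wires can wind across the curve as often as we like (Figure~\ref{fig:wires}). The bits can thus be read repeatedly and in any order.

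Third, income effects that are common to all consumers can round $m(r)$ to the nearest multiple of a small number. Reading three bits and then rounding computes their majority.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,font=\small]
\draw[->,black!70] (0,-1.6)--(10.6,-1.6) node[right] {$r$};
\draw[->,black!70] (0,-1.6)--(0,2.3) node[above] {$m$};
\foreach \sh/\col in {0.15/blue,0.35/purple,0.55/teal}{
\draw[line width=2pt,\col] (0,1.2+\sh)
 to[out=0,in=180] (1.7,-1.2+\sh)
 to[out=0,in=180] (3.4,1.2+\sh)
 to[out=0,in=180] (5.1,-1.2+\sh)--(6.8,-1.2+\sh)
 to[out=0,in=180] (8.5,1.2+\sh)
 to[out=0,in=180] (10.2,-1.2+\sh);}
\draw[thick,dashed,->] (0,0)--(10.5,0) node[right] {$m(r)$};
\fill (0,0) circle[radius=2pt] node[left] {$\B_{\old}$};
\foreach \xx/\lab in {0.85/read,2.55/read,4.25/read,5.95/round,7.65/read,9.35/read}
 \node[below] at (\xx,-1.6) {\lab};
\end{tikzpicture}
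\caption{Three wires in the plane of budgets. On each pass, one wire has a noticeable effect on compensated income and the others have a negligible effect.}
\label{fig:wires}
\end{figure}

\subsection{Fr\'echet Intervals and the Universality Theorem}

\begin{definition}[Formula]
A \emph{formula of size $N=3^D$} in $n\le N$ variables is a complete ternary tree of depth $D$. Each leaf is labeled by one of $z_1,\ldots,z_n$ or by a constant $0$ or $1$. Each internal node, or \emph{gate}, takes the majority of its children. The root defines a function $\Phi:\{0,1\}^n\to\{0,1\}$.
\end{definition}

Fixing one input of a gate gives AND or OR, and fixing two inputs to $0$ and $1$ gives the identity. Any AND/OR expression with fan-in two and depth at most $D$ is therefore a formula of size $3^D$. In particular, a formula can always be padded to a larger size.

\begin{definition}[Fr\'echet interval]
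For $q\in[0,1]^n$, let
\[
F_\Phi(q)=\{\Pr(\Phi(Z)=1):\ Z\text{ is a random element of }\{0,1\}^n,\ \E Z=q\}.
\]
\end{definition}

These are the best possible bounds studied by \citet{hailperin}. Problems of this kind are known to be computationally hard \citep{gkp}. What is new here is that every one of these intervals arises from two-good demand.

\begin{theorem}\label{thm:universal}
There is an absolute constant $N_0$ with the following property. Let $\Phi$ be a formula of size $N\ge N_0$ in $n$ variables, and let $\B$ be any $N^{-32}$-dense collection. Then there is an affine map $q\mapsto\rho(q)$ from $[0,1]^n$ to $\PKS$ such that, for every $q$:
\begin{enumerate}
\item $\Theta(\rho(q))=F_\Phi(q)$.
\item In every population that rationalizes $\rho(q)$, almost surely $\bigl|\,|\CV|-1/50\,\bigr|\le N^{-4}$. If the share of losers is $\theta$, then $\E\,\CV$ is within $N^{-4}$ of $(2\theta-1)/50$.
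\item Every value in $F_\Phi(q)$ is attained by a population of regular consumers that rationalizes $\rho(q)$. These populations can be chosen to have the same, absolutely continuous, distribution of demand on each budget in $\Rect$.
\item If $q$ and the points of $\B$ are rational, then $\rho(q)$ is rational and can be computed in polynomial time.
\end{enumerate}
\end{theorem}

\begin{remark}
The stakes do not vanish as $N$ grows. By part~2, each consumer gains or loses about one percent of income. By part~3, the identified set is unchanged if the analyst assumes regularity or learns the distribution of demand on all of $\Rect$.
\end{remark}

\section{Hardness of Welfare Bounds}\label{section:h}

\subsection{Examples}

\subsubsection{A Unanimous Reversal}\label{ex:reversal}
Let $\Gamma=(z_1\wedge z_2)\vee(z_3\wedge z_4)$, and give each bit mean $1/2$. If $Z$ is uniform on $\{1100,0011\}$, then $\Gamma$ is always true. If $Z$ is uniform on $\{1010,0101\}$, then $\Gamma$ is always false. Theorem~\ref{thm:universal} gives two regular populations with the same distribution of demand on every budget in $\Rect$. Almost everyone strictly loses in the first, and almost everyone strictly gains in the second. With finitely many alternatives, by contrast, data on all menus determine the entire flow \citep{falmagne,fiorini}.

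\subsubsection{Hitting Sets}\label{ex:hitting}
Let $E_1,\ldots,E_M$ be nonempty subsets of $\mathbb{Z}/n\mathbb{Z}$, and let $k^*$ be the smallest size of a set that meets all of them. For an integer $1\le k\le n$, define
\[
\Phi_0(z)=\bigvee_{t=1}^{n}\ \bigwedge_{l=1}^{M}\ \bigvee_{i\in E_l}z_{i+t},\qquad q_i=k/n.
\]
If $k^*\le k$, a uniformly random shift of a hitting set of size $k$ has mean $q$ and always satisfies $\Phi_0$. In general, $\Phi_0(z)=1$ requires $\sum_i z_i\ge k^*$, so Markov's inequality gives $\max F_{\Phi_0}(q)\le k/k^*$. An upper bound on the share of losers can thus certify that no small hitting set exists.

\subsection{Formal Definitions and Results}

\begin{theorem}\label{thm:np}
Fix $\varepsilon\in(0,1/50)$. Given a square grid and a rational vector $\rho\in\PKS$, it is NP-hard to distinguish between
\[
\Theta(\rho)=[0,1]\qquad\text{and}\qquad\Theta(\rho)\subseteq[0,\varepsilon].
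\]
It is also NP-hard to approximate the sharp upper bound on the share of losers with additive error $1/2-\varepsilon$, or the sharp upper bound on $\E\,\CV$ with additive error $1/50-\varepsilon$.
\end{theorem}

The constant $1/2$ is best possible, since it is achieved by ignoring the data and reporting $1/2$.

We next ask whether a small convex program can replace the network in \eqref{eq:flow}, even approximately.

\begin{definition}[Formulation]\label{def:formulation}
A \emph{formulation of size $\Sigma$} is a set
\[
Q=\{x:\ \text{there is } x' \text{ with } M(x,x')\succeq0\text{ and }e(x,x')=0\},
\]
where $e$ is an affine map and $M$ is an affine map into the symmetric $\Sigma\times\Sigma$ matrices. It is \emph{linear} if $M$ is diagonal. It is \emph{valid} for $\B$ if it contains every pair $(\rho,\theta)$ with $\rho\in\PKS$ and $\theta\in\Theta(\rho)$.
\end{definition}

A valid formulation may depend on the budgets in any way. On data $\rho$, it reports the possibly conservative set $\{\theta:(\rho,\theta)\in Q\}$.

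\begin{theorem}\label{thm:size}
For every $\varepsilon>0$ there are $c,\delta_0>0$ such that the following holds. Let $\B$ be $\delta$-dense with $\delta\le\delta_0$, and let $Q$ be a valid formulation of size at most $\exp(\delta^{-c})$. Then there is $\rho\in\PKS$ with
\[
(\rho,1)\in Q\qquad\text{and}\qquad\Theta(\rho)\subseteq[0,\varepsilon].
\]
\end{theorem}

The proof uses lower bounds for constraint satisfaction problems, due to \citet{kmr} in the linear case and to the recent preprint of \citet{kl} in the semidefinite case.

\begin{remark}
On a square grid, a path in $\mathcal{G}$ adds the budgets with a common value of $r$ in decreasing order of income. Hence $\mathcal{G}$ has at most $(\nu+2)^{\nu+1}$ nodes, and \eqref{eq:flow} is an exact linear formulation of size $\exp(O(\sqrt J\log J))$. Theorem~\ref{thm:size} shows that a power of $J$ in the exponent is unavoidable.
\end{remark}

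Finally, we restrict preferences. For a class $\mathcal{C}$ of consumers, let $w_{\mathcal{C}}(\rho)$ be the supremum minus the infimum of $\E\,\CV$ over the populations in $\mathcal{C}$ that rationalize $\rho$.

\begin{theorem}\label{thm:cd}
Fix $\gamma>0$. Let $\mathcal{C}$ be any class that contains every regular consumer whose demand is within $\gamma$ of the Cobb--Douglas demand $(m/(2r),\,mr/2)$ in the $C^1$ norm on $\Rect$. Given a square grid and a rational vector $\rho$ that is rationalizable within $\mathcal{C}$, it is NP-hard to approximate $w_{\mathcal{C}}(\rho)$ within any constant factor.
\end{theorem}

For example, $\mathcal{C}$ may require that both goods be normal on $\Rect$, or that income effects there lie in any fixed neighborhood of their Cobb--Douglas values.

\section{Proofs}\label{section:proofs}

We begin with four lemmas. The first combines the CSZ construction with the standard argument of \citet{afriat} and \citet{varian}.

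\begin{lemma}\label{lem:flow}
Equation \eqref{eq:flow} holds for every $\rho\in\PKS$.
\end{lemma}

\begin{proof}
Take a population that rationalizes $\rho$. For each consumer, list the budgets in decreasing order of $U(Y_j)$, breaking ties by a fixed rule that puts $\B_{\new}$ before $\B_{\old}$. If $Y_j$ is strictly below $\B_l$, then $U(Y_l)>U(Y_j)$. The list and the chosen patches therefore form a path in $\mathcal{G}$. The average of these paths is a flow $f$ with $L_{\mathcal{G}}f=\rho$, and $\theta_f$ is the share of losers.

Conversely, every unit flow is a mixture of paths. Take a path, number the budgets in its order, and pick a bundle $y^j$ in the $j$th patch. Then $p_j^\top y^k>1$ for $k<j$, where $p_j$ is the normalized price vector. For $j=1,\ldots,J$, first choose $U_j$ below $U_k$ and below $U_k+\mu_k(p_k^\top y^j-1)$ for all $k<j$. Then choose $\mu_j>0$ so large that $U_k<U_j+\mu_j(p_j^\top y^k-1)$ for all $k<j$. The utility $U(y)=\min_j\{U_j+\mu_j(p_j^\top y-1)\}$ is maximized on $\B_j$ at $y^j$, with value $U_j$. Mixing these consumers gives the required population.
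\end{proof}

Define the \emph{slope} of a bundle $y$ on the budget $(r,m)$ by $g=y_1-y_2/r^2$. The slope determines the bundle:
\begin{equation}\label{eq:bundle}
y_1=\frac12\Bigl(\frac mr+g\Bigr),\qquad y_2=\frac{r^2}2\Bigl(\frac mr-g\Bigr).
\end{equation}
Cobb--Douglas demand has slope zero. If $(r,m)\in\Rect$ and $r'=r+d\in[1,2]$, the cost of this bundle at $r'$ is
\begin{equation}\label{eq:cost}
r'y_1+\frac{y_2}{r'}=m+gd+\frac{y_2}{r^2r'}\,d^2\le m+gd+3d^2.
\end{equation}
The next lemma is a version of the classical integrability of two-good demand.

\begin{lemma}\label{lem:integrable}
Let $g:\R^2\to\R$ be continuously differentiable and Lipschitz, with
\begin{equation}\label{eq:slutsky}
|g|\le 1/20\qquad\text{and}\qquad \partial_rg+g\,\partial_mg\le 1/4.
\end{equation}
Then some regular consumer chooses the bundle with slope $g(b)$ from every $b\in\Rect$.
\end{lemma}

\begin{proof}
Let $V(r,m)$ be the value at $1$ of the solution of $m'=g(r,m)$ through $(r,m)$. The function $V$ is continuous and strictly increasing in $m$. With $K=[9/10,21/10]$, define
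\[
U(y)=\min_{r\in K}V(r,\,ry_1+y_2/r).
\]
This function is continuous, strictly increasing and quasiconcave.

Fix $b=(r_0,m_0)\in\Rect$, and let $m(\cdot)$ be the solution through $b$. It satisfies $m\ge1.44$ on $K$. Every bundle on $b$ has $U(y)\le V(b)$. Put $p=r^2$ and $e(p)=r\,m(r)$. Then $U(y)\ge V(b)$ if and only if $py_1+y_2\ge e(p)$ for all $r\in K$. We have $e'(p)=(m/r+g)/2$ and
\[
\frac{d}{dr}\Bigl(\frac mr+g\Bigr)=\frac gr-\frac m{r^2}+\partial_rg+g\,\partial_mg\le0.056-0.326+0.25<0.
\]
Thus $e$ is concave. For $y$ on $b$, the line $p\mapsto py_1+y_2$ meets $e$ at the interior point $r_0^2$. It stays above $e$ exactly when it is tangent there, that is, when $y$ has slope $g(b)$. This bundle is therefore the unique maximizer. By \eqref{eq:bundle}, it is strictly positive and continuously differentiable in $b$.
\end{proof}

\begin{definition}[Design]
A \emph{design with precision} $\eta\in(0,10^{-4}]$ consists of continuously differentiable functions $g_0,\ldots,g_n$ on $\R^2$ with the following properties, where $g^z=g_0+\sum_{i=1}^n z_ig_i$ for $z\in\{0,1\}^n$.
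\begin{itemize}
\item[(D1)] The functions $g_1,\ldots,g_n$ are nonnegative, and at most one is positive at any point. For $i\ge1$, the \emph{wire} $\Omega_i=\{b\in\Rect:g_i(b)\ge\eta\}$ is nonempty, connected and contained in $\{|m-2|\le2/5\}$.
\item[(D2)] Every $g_i$ and every $g^z$ is $(1/\eta)$-Lipschitz.
\item[(D3)] The function $g^z+\xi$ satisfies \eqref{eq:slutsky} for every $z$ and every constant $\xi\in[0,\eta/20]$.
\end{itemize}
A \emph{$z$-curve} is a continuous, piecewise $C^1$ function $m$ on $[1,2]$ with $m(1)=2$ and $|m'-g^z(r,m)|\le4\eta$ on each piece. The design \emph{computes} $W:\{0,1\}^n\to\R$ \emph{with tolerance} $\tau$ if $|m(2)-2-W(z)|\le\tau$ for every $z$ and every $z$-curve.
\end{definition}

Let $Z$ have mean $q$, and let $\xi$ be independent of $Z$ and uniform on $[0,\eta/20]$. Applying Lemma~\ref{lem:integrable} to $g^Z+\xi$ gives a regular population, which we call a \emph{design population}. By (D1), its slope on any budget $b\in\Rect$ equals
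\begin{equation}\label{eq:law}
g_0(b)+Z_i\,g_i(b)+\xi
\end{equation}
for a single index $i=i(b)$. The distribution of \eqref{eq:law} has a density, depends on the law of $Z$ only through $q$, and is affine in $q$. Let $\rho(q)$ be the resulting vector of patch probabilities.

The key lemma says that every population that fits these data has nearly the welfare of a design population. Its last step follows \citet{samuelson} in enclosing an indifference curve between two revealed-preference chains.

\begin{lemma}\label{lem:rigid}
Suppose that a design with precision $\eta$ computes $W$ with tolerance $\tau$, and let $\B$ be $\eta^4$-dense. For every population that rationalizes $\rho(q)$ there is, on an enlarged probability space, a random $Z\in\{0,1\}^n$ with $\E Z=q$ and
\begin{equation}\label{eq:rigid}
|\CV-W(Z)|\le\tau+\eta\quad\text{almost surely}.
\end{equation}
A design population satisfies \eqref{eq:rigid} with its own $Z$.
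\end{lemma}

\begin{proof}
Put $\ell=\eta^2/100$ and $\delta=\eta^4$, so that $\delta\le\eta\ell/100$. By (D2), each $g_i$ and $g^z$ changes by at most $\eta/50$ over a distance $2\ell$. For $d\in[\ell/2,2\ell]$ we have
\begin{equation}\label{eq:small}
6\delta\le\eta d/5\qquad\text{and}\qquad3d^2<\eta d/5.
\end{equation}

\emph{Step 1: Resampling.} For each $b\in\B$, draw a bundle $\widehat Y_b$ from the distribution \eqref{eq:law}, conditional on the patch that the consumer chooses from $b$. Unconditionally, the slope of $\widehat Y_b$ has exactly the distribution \eqref{eq:law}. Since $\widehat Y_b$ lies in the chosen patch, the consumer strictly prefers $b'\in\B$ to $b$ whenever $\widehat Y_b$ is strictly below $b'$.

\emph{Step 2: Each wire carries one bit.} Fix $P\in\Omega_i$ and let $a=g_0(P)+\eta/2$. At least one of the points $P\pm\ell(1,a)$ is in $\Rect$. Choose $b'\in\B$ within $\delta$ of that point, and let $b\in\B$ be any budget within $2\delta$ of $P$. Both budgets are within $2\ell$ of $P$. On each of them, the resampled slope is therefore at least $a+2\eta/5$ (\emph{high}) with probability $q_i$, and at most $a-2\eta/5$ (\emph{low}) otherwise.

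Rename the two budgets $b_\pm=(r_\pm,m_\pm)$ so that $d=r_+-r_->0$. Then $d\in[\ell/2,2\ell]$ and $|m_+-m_--ad|\le6\delta$. By \eqref{eq:cost} and \eqref{eq:small}, a low bundle on $b_-$ costs at most
\[
m_-+ad-2\eta d/5+3d^2<m_+
\]
at $r_+$. Likewise, a high bundle on $b_+$ costs at most
\[
m_+-ad-2\eta d/5+3d^2<m_-
\]
at $r_-$. A consumer who is low on $b_-$ and high on $b_+$ would strictly prefer each budget to the other. Hence high on $b_+$ implies high on $b_-$. Both events have probability $q_i$, so they coincide almost surely.

All budgets within $2\delta$ of $P$ therefore have the same high event $H(P)$, up to null sets. If $P,P'\in\Omega_i$ are within $\delta$ of each other, some budget is within $2\delta$ of both, so $H(P)=H(P')$. Since $\Omega_i$ is connected, $H$ is constant on it. Let $Z_i$ be the indicator of this event, so that $\E Z_i=q_i$.

On a budget in a wire, the resampled slope is within $\eta/20$ of $g^Z(b)$. On any other budget, $g_i(b)<\eta$ for all $i\ge1$. Thus, almost surely,
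\begin{equation}\label{eq:close}
\text{the slope of }\widehat Y_b\text{ is within }1.05\,\eta\text{ of }g^Z(b)\quad\text{for all }b\in\B.
\end{equation}

\emph{Step 3: Two chains.} Fix an outcome satisfying \eqref{eq:close}, and write $z=Z$. For each choice of sign, start at $b_0=\B_{\old}$. As long as $b_k=(r_k,m_k)$ has $r_k\le2-2\ell$, choose $b_{k+1}\in\B$ within $\delta$ of
\[
b_k+\ell\,\bigl(1,\ g^z(b_k)\pm3\eta\bigr).
\]
Then $d=r_{k+1}-r_k\in[\ell/2,2\ell]$, and $(m_{k+1}-m_k)/d$ is within $\eta/5$ of $g^z(b_k)\pm3\eta$. These ratios are less than $1/10$ in absolute value, so all the target points lie in $\Rect$.

With the plus sign, $\widehat Y_{b_k}$ costs at most $m_k+(g^z(b_k)+2\eta)d<m_{k+1}$ at $r_{k+1}$. Each budget in this chain is strictly better than its predecessor. With the minus sign, $\widehat Y_{b_{k+1}}$ costs at most $m_{k+1}-(g^z(b_k)-2\eta)d<m_k$ at $r_k$. Each budget in this chain is strictly worse than its predecessor.

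Let $(\bar r,\bar m)$ be the last budget of either chain. Join the budgets by segments, and continue to $r=2$ with derivative $g^z(\bar r,\bar m)$. The result is a $z$-curve, so $|\bar m-2-W(z)|\le\tau+\ell$. The costs of any bundle at $\bar r$ and at $2$ differ by a factor of at most $2/\bar r$, and $2-\bar r<2\ell$. The plus chain therefore gives $2+\CV\le2\bar m/\bar r\le\bar m+5\ell$. The minus chain gives $2+\CV\ge\bar r\bar m/2\ge\bar m-5\ell$. Since $6\ell\le\eta$, this proves \eqref{eq:rigid}.

For the last assertion, condition a design population on $Z=z$ and apply the result with $q=z$.
\end{proof}

\begin{remark}
Exact equalities in the data are not essential. Suppose that a population matches $\rho(q)$ within total variation $\gamma$ on each budget. We can still draw $\widehat Y_b$ from \eqref{eq:law} so that it lies in the chosen patch with probability at least $1-\gamma$. Each pair of budgets in Step~2 then disagrees with probability at most $4\gamma$. Taking $Z_i$ from one fixed budget near $\Omega_i$, we obtain \eqref{eq:rigid} outside an event of probability $3J^2\gamma$.
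\end{remark}

We now construct the wires. From here on, $u=m-2$, the integer $N$ is large, and the constants in $O(\cdot)$ are absolute. Let
\[
\Lambda(x)=10x^3-15x^4+6x^5\quad\text{on }[0,1],
\]
extended by $0$ to the left and by $1$ to the right. This function is $C^2$, with $|\Lambda''|\le6$. Its derivative is nonnegative and unimodal, with maximum $15/8$ at $1/2$. Taking $t=\Lambda'(x)/6$ in $0\le\Lambda(x-t)\le\Lambda(x)-t\Lambda'(x)+3t^2$ gives $(\Lambda')^2\le12\Lambda$.

Divide $[1,11/10]$ into $M\le9N$ equal intervals, called \emph{stages}. The function
\[
\lambda_k(r)=\Lambda\bigl(10M(r-1)-k+1\bigr)
\]
rises from $0$ to $1$ during stage $k$, with $\lambda_k'=O(N)$ and $\lambda_k''=O(N^2)$. Suppose that each of the stages $k_1<k_2<\cdots$ is assigned one of $n\le N$ variables to \emph{read}. Given a step size $0<s\le N^{-2}$, define
\begin{gather}
T(r)=\frac14+\frac12\sum_j(-1)^j\lambda_{k_j}(r),\qquad
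\beta_i(x)=8n\,\Lambda'(8nx-i+1),\notag\\
g_i=\Bigl(\eta+\frac s2\sum_{k\text{ reads }z_i}\lambda_k'(r)\Bigr)\,\beta_i\bigl(u-T(r)\bigr),\qquad i=1,\ldots,n.\label{eq:wires}
\end{gather}
We call $\eta\beta_i(u-T(r))$ the \emph{background term} of $g_i$ and the remainder its \emph{reading term}.

\begin{lemma}\label{lem:read}
The functions \eqref{eq:wires} are $C^1$ and satisfy (D1). The sum of any set of background terms is $O(\eta N)$, with gradient $O(\eta N^3)$. The sum of any set of reading terms is $O(sN^2)$, with gradient $O(sN^4)$.

Suppose that $g_0=0$ on a stage that reads $z_i$, and that a $z$-curve enters this stage with $|u|\le\bar u$. Then $u$ increases during the stage by
\begin{equation}\label{eq:read}
sz_i+O\bigl(sN^2(\bar u+sN)+\eta N\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The functions $\beta_i$ are positive on disjoint subintervals of $[0,1/8]$ and have integral one. The function $T$ moves monotonically from $\pm1/4$ to $\mp1/4$ on each reading stage and is constant elsewhere. For each $r$, the set $\{u:g_i\ge\eta\}$ is thus an interval in $[-1/4,3/8]$. It contains the point $T(r)+(i-1/2)/(8n)$, which is continuous in $r$. This proves (D1). The size and gradient bounds follow from disjointness and from $\beta_i=O(N)$, $\beta_i'=O(N^2)$ and $T'=O(N)$.

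On a stage that reads $z_i$, a $z$-curve satisfies
\[
u'=sz_i\,|T'|\,\beta_i(u-T)+O(\eta N).
\]
Since $\int|T'|=1/2$ over the stage, $|u|\le\bar u+O(sN+\eta N)$ throughout. Also, $\int|T'|\,\beta_i(-T)\,dr=1$ and $\beta_i(u-T)-\beta_i(-T)=O(N^2|u|)$. Integrating and using $sN^2\le1$ gives \eqref{eq:read}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

We construct a design that computes $W=(2\Phi-1)/50$. Set
\[
h=N^{-5},\qquad s=N^{-6},\qquad\eta=N^{-8}.
\]
A node at depth $t$ has \emph{scale} $h3^{-t}$, so the leaves have scale $s$. Assign one stage to each node in postorder, meaning that a gate comes immediately after its three subtrees. A leaf labeled $z_i$ reads $z_i$. This defines $g_1,\ldots,g_n$ through \eqref{eq:wires}.

Let $\varphi$ be the $1$-periodic function that equals $x-\Lambda(5x-2)$ on $[0,1]$. It is $C^1$, and $\varphi(x)=x$ for $|x|\le2/5$. Let $\psi(x)=(3x-x^3)/2$ for $|x|\le1$ and $\psi(x)=\operatorname{sgn}x$ otherwise. Finally, let $A(r)=\Lambda((10r-11)/9)/50$. Define
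\[
g_0=\begin{cases}
s\,\lambda_k'(r)&\text{on the stage $k$ of a leaf labeled $1$},\\[2pt]
-N\lambda_k'(r)\,\sigma\,\varphi(u/\sigma)&\text{on the stage $k$ of a gate with scale $\sigma$},\\[4pt]
A'(r)\,\psi\Bigl(\dfrac{u-h/2}{h/4+A(r)}\Bigr)&\text{for }r\ge11/10,\\[6pt]
0&\text{elsewhere}.
\end{cases}
\]
The second line rounds $u$ to a multiple of $\sigma$.\footnote{Rounding is a standard device for simulating discrete computation by differential equations; see \citet{branicky}.} The third magnifies the final answer. The function $g_0$ is $C^1$ because $\lambda_k'$, $A'$ and their derivatives vanish at the ends of their intervals.

\emph{The functions form a design.} Condition (D1) holds by Lemma~\ref{lem:read}. Write $g=g^z+\xi$. For $r\le11/10$, we have
\[
g=O(N^{-3}),\qquad\partial_rg=O(N^{-2}),\qquad\partial_mg=O(N^2),
\]
so \eqref{eq:slutsky} holds for large $N$.

For $r\ge11/10$, put $x=(u-h/2)/(h/4+A)$. The bounds on $\Lambda$ give $0\le A'\le1/24$, $|A''|\le12/81$ and $(A')^2\le(24/81)A$. The quantity $|\psi'(x)(\psi(x)-x)|$ vanishes for $|x|\ge1$ and equals $\frac34|x|(1-x^2)^2\le\frac14$ otherwise. Hence $|g_0|\le1/24$ and
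\[
\partial_rg_0+g_0\,\partial_mg_0=A''\psi(x)+\frac{(A')^2}{h/4+A}\,\psi'(x)\bigl(\psi(x)-x\bigr)\le\frac{12}{81}+\frac6{81}=\frac29.
\]
In this region the gradient of $g_0$ is $O(N^5)$, while $g-g_0$ is $O(N^{-7})$ with gradient $O(N^{-5})$. Replacing $g_0$ by $g$ changes the left side by $O(N^{-2})$, which proves (D3). All gradients are $O(N^5)$, which proves (D2).

\emph{The stages evaluate $\Phi$.} Define an ideal state that starts at $0$. At a leaf, it increases by $s$ times the value of the leaf. At a gate of scale $\sigma$, it is rounded to the nearest multiple of $\sigma$.

We claim that if the ideal state enters a subtree of scale $\sigma$ at $a\in\sigma\mathbb{Z}$, then it stays in $[a,a+\sigma]$ and leaves at $a+\sigma v$, where $v$ is the value of the subtree. This is clear for a leaf. By induction, the three subtrees of a gate take the state to $a+j\sigma/3$, where $j$ of them are true. This number is within $\sigma/3$ of $a+\sigma v$, which proves the claim. The ideal state therefore stays in $[0,h]$ and ends at $h\Phi(z)$.

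Next, we show that along any $z$-curve, $u$ is within $O(N^{-7})$ of the ideal state after every stage. A leaf adds an error $O(N^{-7})$. For a variable leaf this is \eqref{eq:read} with $\bar u=2h$, and for a constant leaf it is immediate. At most three leaves occur in a row. Consider the next gate, and let $x$ now denote $u$ minus the ideal state \emph{after} that gate. On entry, $|x|\le\sigma/3+O(N^{-7})\le0.35\sigma$. As long as $|x|\le2\sigma/5$, we have $x'=-N\lambda_k'x+O(N^{-7})$, and hence
\[
|x|\le0.35\,\sigma e^{-N\lambda_k(r)}+O(N^{-7}).
\]
Thus $|x|$ never reaches $2\sigma/5$, and it ends the stage at $O(N^{-7})$. The constant does not depend on earlier errors, so the induction closes. At $r=11/10$, we obtain $u=h\Phi(z)+O(N^{-7})$.

At this point $|u-h/2|-A=h/2+O(N^{-7})$. While this difference is at least $h/4$, we have $g_0=A'\operatorname{sgn}(u-h/2)$, so its derivative is $O(N^{-7})$. It therefore stays above $h/4$ until $r=2$, and $u-h/2$ keeps its sign. Since $A(2)=1/50$,
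\[
u(2)=\frac{2\Phi(z)-1}{50}+O(N^{-5}).
\]

\emph{Conclusion.} We apply Lemma~\ref{lem:rigid}, noting that $\eta^4=N^{-32}$. Every population that rationalizes $\rho(q)$ admits $Z$ with $\E Z=q$ and $|\CV-W(Z)|\le N^{-4}$. A consumer then loses exactly when $\Phi(Z)=1$. This gives part~2 and the inclusion $\Theta(\rho(q))\subseteq F_\Phi(q)$. The design populations give the reverse inclusion and part~3.

For part~4, the values $g_i(b)$ are rational and computable in polynomial time. Each patch is an interval of slopes with rational endpoints, and \eqref{eq:law} is a mixture of two uniform distributions. The patch probabilities can therefore be computed exactly in polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:np}}

We use the hardness of approximating set cover \citep{bglr,ds}, in its hitting-set form: for every constant $C>1$, given sets $E_1,\ldots,E_M$ and an integer $k$, it is NP-hard to distinguish $k^*\le k$ from $k^*>Ck$.

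Take $C=2/\varepsilon$. Let $\Phi=\Phi_0\wedge\Gamma$, where the two formulas have disjoint variables and the means given in Sections~\ref{ex:hitting} and~\ref{ex:reversal}. This expression has logarithmic depth when written with fan-in two, so it is a formula of polynomial size $N$. If $k^*\le k$, then $F_\Phi(q)=[0,1]$. If $k^*>Ck$, then $F_\Phi(q)\subseteq[0,\varepsilon/2]$.

Pad the formula so that $N\ge N_0$ and $N^{-4}<\varepsilon/2$. Apply Theorem~\ref{thm:universal} on the square grid with $\nu=2N^{32}$. This is a polynomial-time reduction, and it proves the first assertion.

The largest share of losers is $1$ in the first case and at most $\varepsilon/2$ in the second. The supremum of $\E\,\CV$ exceeds $1/50-\varepsilon$ in the first case and is below $-1/50+\varepsilon$ in the second. Either approximation in the statement would distinguish the cases. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

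Affine images and preimages do not increase the size of a formulation, and sizes add under intersection. Call a formula $\Phi$ \emph{$(\alpha,\Sigma)$-hard} if every formulation $Q\supseteq\Phi^{-1}(1)$ of size at most $\Sigma$ contains a point $q\in[0,1]^n$ for which some $w\ge0$ satisfies
\begin{equation}\label{eq:hard}
w^\top q\le\alpha\qquad\text{and}\qquad w^\top z\ge1\ \text{ for all }z\in\Phi^{-1}(1).
\end{equation}
By Markov's inequality, \eqref{eq:hard} implies $F_\Phi(q)\subseteq[0,\alpha]$.

We use the following result. Let $C$ range over all equations $x_i+x_j+x_k\equiv0$ or $1\pmod 2$ in three distinct variables out of $n$. There is $c_0>0$ such that, for all large $n$, the following holds. If a bounded formulation of size at most $2^{n^{c_0}}$ contains $(\mathbf 1\{x\text{ violates }C\})_C$ for every $x\in\{0,1\}^n$, then it contains a vector $e$ for which some probability weights $(\omega_C)$ satisfy
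\begin{equation}\label{eq:xor}
\sum_C\omega_Ce_C\le0.1\qquad\text{and}\qquad\sum_{C:\,x\text{ violates }C}\omega_C\ge0.4\ \text{ for all }x\in\{0,1\}^n.
\end{equation}
For linear formulations, this follows from Theorem~1.2 of \citet{kmr} and the integrality gap of \citet{schoenebeck}. For semidefinite formulations, it follows from Theorem~2.1 of \citet{kl}.

\emph{Step 1: A constant gap.} Introduce variables $a_{i0},a_{i1}$ for $i\le n$ and $e_C$ for each equation. Define
\[
\Psi_n=\bigwedge_i(a_{i0}\vee a_{i1})\ \wedge\ \bigwedge_C\Bigl(e_C\vee\bigvee_{v}\ \bigwedge_{i\in C}a_{iv_i}\Bigr),
\]
where $v$ ranges over the four assignments to the variables of $C$ that satisfy $C$. This is a formula of size polynomial in $n$. Each $x\in\{0,1\}^n$ gives a satisfying assignment, with $a_{it}=\mathbf 1\{x_i=t\}$ and $e_C=\mathbf 1\{x\text{ violates }C\}$.

Let $Q\supseteq\Psi_n^{-1}(1)$ have size at most $2^{n^{c_0/2}}$. Intersect $Q$ with the unit cube and the equations $a_{i0}+a_{i1}=1$, and project onto $e$. The cited result gives weights $\omega$ and a point $q=(a,e)$ of the intersection that satisfy \eqref{eq:xor}. Give $e_C$ weight $\omega_C$, and give each of $a_{i0}$ and $a_{i1}$ weight $\sum_{C\ni i}\omega_C$. Then $q$ has weight at most $3.1$.

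Now take any satisfying assignment of $\Psi_n$, and choose $x$ with $a_{ix_i}=1$ for all $i$. These $n$ variables have total weight $3$. Every equation violated by $x$ either has $e_C=1$ or contains an index $i$ with $a_{i0}=a_{i1}=1$. The remaining true variables therefore have weight at least $0.4$. After dividing all weights by $3.4$, we see that $\Psi_n$ is $(31/34,\,2^{n^{c_0/2}})$-hard for large $n$.

\emph{Step 2: Amplification.} Suppose that $\Phi$ has $n$ variables and is $(\alpha,\Sigma)$-hard, and that $\Psi$ is $(\alpha',2^n\Sigma)$-hard. We claim that
\[
\Xi=\Phi\bigl(\Psi(x^1),\ldots,\Psi(x^n)\bigr)
\]
is $(\alpha\alpha',\Sigma)$-hard.\footnote{\citet{abmp} use composition to amplify the NP-hardness of finding a satisfying assignment of small weight. Here we apply it to formulations.}

Let $Q\supseteq\Xi^{-1}(1)$ have size at most $\Sigma$, and write $z\otimes x=(z_1x,\ldots,z_nx)$. The set
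\[
Q_1=\{x:\ z\otimes x\in Q\text{ for all }z\in\Phi^{-1}(1)\}
\]
is a formulation of size at most $2^n\Sigma$. It contains $\Psi^{-1}(1)$ because $\Phi$ is monotone. Hardness of $\Psi$ gives a point $x^*\in Q_1$ and weights $w'$. Next,
\[
Q_2=\{z:\ z\otimes x^*\in Q\}
\]
has size at most $\Sigma$ and contains $\Phi^{-1}(1)$. Hardness of $\Phi$ gives a point $z^*\in Q_2$ and weights $w$.

The point $z^*\otimes x^*$ lies in $Q$ and in the unit cube. Its weight under $w\otimes w'$ is at most $\alpha\alpha'$. In a satisfying assignment of $\Xi$, each block with $\Psi(x^i)=1$ has weight at least $w_i$, and the indicator of these blocks satisfies $\Phi$. The total weight is at least $1$, which proves the claim.

Choose a constant $k$ with $(31/34)^k\le\varepsilon$. Given a large integer $t$, start from a formula of Step~1 that is $(31/34,2^t)$-hard, and apply Step~2 a further $k-1$ times. If the current formula has $n$ variables, compose it with $\Psi_{n'}$ for $n'=\lceil(n+t)^{2/c_0}\rceil$. Sizes multiply under composition, so they remain polynomial in $t$. Hence there is $a=a(\varepsilon)$ such that, for all large $t$, some formula $\Phi$ of size $N_0\le N\le t^a$ is $(\varepsilon,2^t)$-hard.

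\emph{Step 3: Transfer to demand.} Let $c=1/(64a)$ and $t=\lfloor\delta^{-1/(32a)}\rfloor$. For small $\delta$, we have $\exp(\delta^{-c})\le2^t$ and $\delta\le N^{-32}$. Let $\rho(\cdot)$ be the map of Theorem~\ref{thm:universal} for $\Phi$, extended affinely. For a Boolean vector $z$, we have $\Theta(\rho(z))=\{\Phi(z)\}$. If $Q$ is as in the theorem, then $\{q:(\rho(q),1)\in Q\}$ is therefore a formulation of size at most $2^t$ that contains $\Phi^{-1}(1)$. It contains a point $q$ of the unit cube with $F_\Phi(q)\subseteq[0,\varepsilon]$. The vector $\rho(q)$ has the required properties. \qed

\subsection{Proof of Theorem~\ref{thm:cd}}

Consider a system of equations $\sum_{i\in E_l}z_i\equiv c_l\pmod 2$, where $l=1,\ldots,N$ and $|E_l|=3$. \citet{hastad} proves that, for every $\varepsilon\in(0,1/4)$, it is NP-hard to distinguish whether the largest satisfiable fraction $\mathrm{opt}$ is at least $1-\varepsilon$ or at most $1/2+\varepsilon$.

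Let the variables be $z_1,\ldots,z_{n-1}$, and add a new variable $z_n$. By repeating all equations equally often, we may assume that $N\ge n$ and that $N$ exceeds any given constant. Define
\[
f(z)=\frac1N\sum_{l=1}^N(-1)^{c_l+z_n+\sum_{i\in E_l}z_i}.
\]
Flipping all bits preserves $f$, and flipping only $z_n$ changes its sign. Hence $\max f=-\min f=2\,\mathrm{opt}-1$.

Set $s=N^{-8}$ and $\eta=N^{-14}$. Give each equation nine consecutive stages. The first four read the variables in $E_l\cup\{n\}$, and the last four read them again. This defines the wires through \eqref{eq:wires}. Fix a $2$-periodic, $C^1$, piecewise polynomial function $\chi$ with rational coefficients and breakpoints that equals $(-1)^j$ within $1/4$ of each integer $j$. On the middle stage $k$ of equation $l$, put
\[
g_0=N^{-10}(-1)^{c_l}\,\lambda_k'(r)\,\chi(u/s),
\]
and put $g_0=0$ elsewhere. By Lemma~\ref{lem:read} and direct differentiation, every $g_i$ and every $g^z+\xi$ has $C^1$ norm $O(1/N)$. These functions therefore form a design. By \eqref{eq:bundle}, all its consumers belong to $\mathcal{C}$ when $N$ is large.

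Follow a $z$-curve, and let $j$ count the ones read so far. We show by induction over the stages that $u=sj+O(N^{-9})$ after each stage. Since $j\le8N$, equation \eqref{eq:read} with $\bar u=9sN$ shows that a reading stage adds $sz_i+O(N^{-13})$. During a middle stage, $u$ changes by $O(N^{-10})$, so $u/s$ stays within $1/4$ of $j$. The variables of earlier equations have each been read twice. The middle stage of equation $l$ therefore adds
\[
N^{-10}(-1)^{c_l+z_n+\sum_{i\in E_l}z_i}+O(N^{-13}).
\]
There are $9N$ stages, so the induction closes. The drift after the last stage is $O(N^{-13})$. If $d_i$ denotes the number of stages that read $z_i$, the design computes
\[
W(z)=s\sum_i d_iz_i+N^{-9}f(z)
\]
with tolerance $O(N^{-12})$.

Take $q=(1/2,\ldots,1/2)$ and the square grid with $\nu=2N^{56}$. As before, $\rho(q)$ can be computed in polynomial time. By Lemma~\ref{lem:rigid}, every population that rationalizes it satisfies
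\[
\E\,\CV=\frac s2\sum_i d_i+N^{-9}\,\E f(Z)+O(N^{-12})
\]
for some random $Z$. For any $z$, the design population in which $Z$ is uniform on $z$ and its complement lies in $\mathcal{C}$, rationalizes $\rho(q)$, and has $\E f(Z)=f(z)$. It follows that
\[
N^9\,w_{\mathcal{C}}(\rho(q))=2(2\,\mathrm{opt}-1)+O(N^{-3}).
\]
For large $N$, this is at least $2-5\varepsilon$ in one case and at most $5\varepsilon$ in the other. Since $\varepsilon$ is arbitrary, approximation within any constant factor is NP-hard. \qed

\end{document}
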